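\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\abs}[1]{\lvert#1\rvert}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sgn}{sgn}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem*{remark}{Remark}
\allowdisplaybreaks

\title{Global Minimizers and the Role of the Quadratic Cost: Optimally-Transported GMM in Linear Instrumental-Variable Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study global minimization for the optimally-transported generalized method of moments (OTGMM) in linear instrumental-variable models, where \citet{Kato} shows that a strict local minimum need not be global. For one overidentified equation with adjustable instruments, and under rank conditions, we express the global minimum through a largest eigenvalue optimized over two scalars, whatever the numbers of regressors and instruments. For $m$ equations with any quadratic metric and any set of error-free variables, and with a parameter space that is unrestricted or a ball, we reach the infimum within $\epsilon$ in time $L^{O(m^2)}\operatorname{polylog}(1/\epsilon)$, where $L$ is the input length. The order $m^2$ is optimal under the Exponential Time Hypothesis. We then show that tractability singles out the quadratic cost. For every other convex cost of the Euclidean distance, minimization over a ball is NP-hard with one equation. If such a cost has polynomial growth, unrestricted minimization is NP-hard under randomized reductions.
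\end{abstract}

\section{Introduction}
\label{sec:introduction}

The optimally-transported GMM (OTGMM) estimator of \citet{SS} finds the smallest mean-square change in the data under which overidentified moment conditions hold. Its interpretation rests on the change being the smallest one, so the estimator is a global minimizer of a nonconvex problem. \citet{Kato} shows that this requirement matters even for linear instrumental variables (IV). In the application of \citet{SS}, he finds a strict local minimum whose cost is about 60 percent above that of another feasible point, with several coefficients of opposite sign. He also derives the exact cost at given regression coefficients, but leaves open how to minimize it over the coefficients.

In this study, we solve this problem for linear IV models and determine how far the solution extends. We ask two questions: whether the global minimum can be computed and certified when the numbers of regressors and instruments are arbitrary, and whether the answer depends on measuring changes by their squares. Our algorithms make no assumption on the distribution of the data, the strength of the instruments, or the size of the misspecification.

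\subsection{Global Minimization}

For one overidentified equation whose instruments may all be adjusted, and under rank conditions, Theorem~\ref{thm:formula} shows that the minimum transport cost satisfies
\[
\frac{1}{2\inf_\theta\widehat Q(\theta)}
=\max_{0\leq\kappa\leq\infty}\ \min_{0\leq\alpha\leq1}\lambda_{\max}(T(\kappa,\alpha)),
\]
where $T(\kappa,\alpha)$ is an explicit matrix of sample second moments. Every global minimizer is an eigenvector of such a matrix, as for limited information maximum likelihood (LIML). The problem in $\alpha$ is convex, and an explicit grid for $\kappa$ gives a certificate of global optimality up to a prescribed relative error. The size of the grid depends only on this error and on a condition number of the instruments. The same formula describes the population value selected under misspecification.

For a system of $m$ equations, Theorem~\ref{thm:systems} allows any quadratic metric, any set of error-free variables, and cross-equation restrictions, with no rank condition. If the parameter space is unrestricted or a ball, it solves the problem to any accuracy in polynomial time for each fixed $m$, with an exponent of order $m^2$. Theorem~\ref{thm:exponent} shows that this order cannot be reduced under the Exponential Time Hypothesis (ETH). The same method computes, in polynomial time, the least measurement error that overturns a two-stage least squares (2SLS) $t$-test with the homoskedastic standard error.

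The earlier guarantees that we know of are local or hold the parameter fixed. The convergence result for Algorithm~1 in \citet{SS} requires a good starting point, and the certified algorithm of \citet{Lin} concerns a given moment function. For the continuously updating GMM estimator, \citet{MNS} reduce global minimization with one endogenous regressor to the roots of one polynomial, and the case of several regressors to a multivariate polynomial system.

\subsection{The Role of the Quadratic Cost}

\citet{SS} adopt their cost for convenience and note that other choices give related estimators. Theorem~\ref{thm:costs} shows that, among convex functions of the Euclidean distance, no other choice is tractable in the worst case. If the cost is not exactly quadratic, minimization over a ball is NP-hard with a single equation. If the cost also has polynomial growth, unrestricted minimization is NP-hard under randomized reductions. Both statements cover every Wasserstein order $p\in[1,\infty)$ other than $2$, as well as the Huber cost. Together with Theorem~\ref{thm:systems}, the first statement characterizes the quadratic cost within this class, provided that $\mathrm{P}\neq\mathrm{NP}$.

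\subsection{Organization}

Section~\ref{sec:setup} defines the problem. Section~\ref{sec:one} treats one equation, Section~\ref{sec:systems} treats systems, and Section~\ref{sec:costs} treats nonquadratic costs. Each of these three sections discusses the earlier results on which it builds. Section~\ref{sec:conclusion} concludes. The longer proofs are in the appendices, where notation is local to each proof.

\section{OTGMM and the Problem Studied Here}
\label{sec:setup}

\subsection{Setup}

Let $X\in\R^{n\times d_x}$ have rows $x_1',\ldots,x_n'$, where a prime on a vector or matrix denotes transpose. We write $\norm{\cdot}$ and $\norm{\cdot}_F$ for the Euclidean and Frobenius norms. For $\theta\in\R^{d_\theta}$, let $b(\theta)=(1,-\theta')'$. A \emph{linear IV model with $m$ equations} has moment functions
\begin{equation}
g_j(z,\theta)=A_j'z\,\bigl(z'B_jb(\theta)\bigr),\qquad j=1,\ldots,m,
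\label{eq:moments}
\end{equation}
for given matrices $A_j$ and $B_j$. The vector $A_j'z$ contains the instruments of equation $j$, and $z'B_jb(\theta)$ is its residual. A variable may be both an instrument and a regressor, and equations may share variables and coefficients. Simultaneous equations have this form, as do the moment conditions of \citet{AB}, with one equation for each period.

Let $P\in\R^{d_e\times d_x}$ be given. The adjusted data are the rows of $Z=X+\Delta P$, where $\Delta\in\R^{n\times d_e}$, and the OTGMM objective function is
\begin{equation}
\widehat Q(\theta)=\min_\Delta\Bigl\{\frac{1}{2n}\norm{\Delta}_F^2:\ A_j'Z'ZB_jb(\theta)=0\ \text{ for }j=1,\ldots,m\Bigr\}.
\label{eq:objective}
\end{equation}
The constraint set is closed, so the minimum is attained unless the set is empty, in which case $\widehat Q(\theta)=\infty$. The choice $P=I$ gives the squared Euclidean cost, and a nonsingular $P$ gives a weighted one. A zero column of $P$ makes the corresponding variable error-free. The population objective $Q(\theta)$ is the infimum of $\E[\norm{e}^2]/2$ over joint distributions of $(x,e)$ such that $x$ has the observed distribution and $z=x+P'e$ satisfies the moment conditions.

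\subsection{The Computational Problem}

The parameter space $\Theta$ is either $\R^{d_\theta}$ or a ball $\{\theta:\norm{\theta}^2\leq r_\Theta\}$. An \emph{$\epsilon$-minimizer} is a value $\theta\in\Theta$ with $\widehat Q(\theta)\leq\inf_\Theta\widehat Q+\epsilon<\infty$. In statements about running time, the entries of $X$, $P$, $A_j$, and $B_j$ and the number $r_\Theta$ are rational, $L$ is their total binary length, and time is counted in bit operations. All dimensions are part of the input. An output may consist of real algebraic numbers, represented through a root of an integer polynomial; their signs can be determined in polynomial time. ETH is the hypothesis that 3-SAT has no subexponential-time algorithm.

\section{An Eigenvalue Formula for One Equation}
\label{sec:one}

Let $m=1$ and $\Theta=\R^{d_\theta}$, drop the index $j$, and let $d_g$ be the number of instruments. With $S=X'X/n$, define
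\[
S_{ww}=A'SA,\quad S_{wy}=A'SB,\quad S_{yy}=B'SB,\quad
\Gamma_w=A'P'PA,\quad\Gamma_y=B'P'PB.
\]
Throughout this section, we assume that
\begin{equation}
n>d_g,\qquad S_{ww}\text{ and }\Gamma_w\text{ are positive definite},\qquad
\operatorname{rank}(S_{wy})=d_\theta+1.
\label{eq:rank}
\end{equation}
The condition on $\Gamma_w$ says that the instruments may be adjusted. The last condition combines the usual IV rank condition with the requirement that the observed data do not satisfy the sample moment conditions exactly. The matrix $\Gamma_y$ may be singular, so the dependent variable may be error-free.

\subsection{The Transport Cost at Given Coefficients}

For $b\neq0$, let $c(b)$ be twice the minimum in \eqref{eq:objective} with $b$ in place of $b(\theta)$. Thus, $c$ is invariant to the scale of $b$, and $c(b(\theta))=2\widehat Q(\theta)$. For $0\leq\kappa<\infty$, define the positive-definite matrices
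\[
R_\kappa=S_{wy}'(S_{ww}+\kappa\Gamma_w)^{-1}S_{wy},\qquad
\overline R=S_{wy}'\Gamma_w^{-1}S_{wy}.
\]
Define two Rayleigh quotients by
\[
f_1(b,\kappa)=\frac{b'\Gamma_yb}{b'R_\kappa b}\quad(0\leq\kappa<\infty),\qquad
f_2(b,\kappa)=\frac{b'(S_{yy}-R_\kappa)b}{\kappa\,b'R_\kappa b}\quad(0<\kappa<\infty),
\]
and set $f_1(b,\infty)=f_2(b,0)=\infty$ and $f_2(b,\infty)=b'S_{yy}b/b'\overline Rb$.

\begin{proposition}[Transport cost at given coefficients]\label{prop:profile}
Suppose that \eqref{eq:rank} holds, and let $b\neq0$. Then, $f_1(b,\kappa)$ is nondecreasing in $\kappa$, $f_2(b,\kappa)$ is nonincreasing in $\kappa$, and we have
\begin{equation}
\frac1{c(b)}=\max_{0\leq\kappa\leq\infty}\min\{f_1(b,\kappa),f_2(b,\kappa)\}.
\label{eq:profile}
\end{equation}
\end{proposition}

The proof in Appendix~\ref{app:one} starts from the profile in \citet[Section~S.5.2]{Kato}, which we rederive for a general metric. When the instruments equal the regressors, that profile is the least-squares backward error of \citet{WKS}; see \citet{GJT} for the associated secular equation. These results hold $b$ fixed. The advantage of \eqref{eq:profile} is that the optimization over $\kappa$ has the same direction as that over $b$, so the two can be interchanged.

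\subsection{The Global Minimum}

For $0\leq\alpha\leq1$, define $T(0,\alpha)=R_0^{-1}\Gamma_y$, $T(\infty,\alpha)=\overline R^{-1}S_{yy}$, and
\[
T(\kappa,\alpha)=R_\kappa^{-1}\Bigl(\alpha\Gamma_y+\frac{1-\alpha}{\kappa}(S_{yy}-R_\kappa)\Bigr),\qquad0<\kappa<\infty.
\]
These matrices have real eigenvalues. A \emph{leading eigenvector} is one associated with the largest eigenvalue $\lambda_{\max}$.

\begin{theorem}[Global minimum for one equation]\label{thm:formula}
Suppose that \eqref{eq:rank} holds. Then, we have
\begin{equation}
\frac{1}{2\inf_{\theta\in\R^{d_\theta}}\widehat Q(\theta)}
=\frac1{\min_{b\neq0}c(b)}
=\max_{0\leq\kappa\leq\infty}\ \min_{0\leq\alpha\leq1}\lambda_{\max}(T(\kappa,\alpha)),
\label{eq:formula}
\end{equation}
and $\lambda_{\max}(T(\kappa,\alpha))$ is convex in $\alpha$. Call $(\kappa,\alpha)$ optimal if $\kappa$ attains the maximum and $\alpha$ attains the minimum at this $\kappa$. For every optimal pair, some leading eigenvector of $T(\kappa,\alpha)$ minimizes $c$. Conversely, every minimizer of $c$ is a leading eigenvector for some optimal pair.
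\end{theorem}

The global minimizers of $\widehat Q$ are obtained by scaling the minimizers of $c$ to have first coordinate one. If every minimizer of $c$ has first coordinate zero, the infimum over $\theta$ is not attained, as can also happen for LIML.

The minimization over $\alpha$ comes from the lemma of \citet{Yuan} on two quadratic forms. The shape of \eqref{eq:formula} resembles the formula of \citet{Qiu} for the real stability radius. The matrix $R_\kappa$ is the ridge-regularized first-stage matrix used by \citet{CT}, but here the transport problem determines the ridge parameter.

\subsection{A Certificate of Global Optimality}

The maximization over $\kappa$ can be replaced by a finite grid. Let $a_{\min}$ and $a_{\max}$ be the extreme eigenvalues of $\Gamma_w^{-1}S_{ww}$. For $\epsilon>0$, define
\[
J=\Bigl\lceil\frac{\log(1+a_{\max}/(\epsilon a_{\min}))}{\log(1+\epsilon)}\Bigr\rceil,\qquad
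\kappa_j=a_{\min}\bigl((1+\epsilon)^j-1\bigr)\quad(0\leq j\leq J),\qquad\kappa_{J+1}=\infty.
\]

\begin{corollary}[Certificate of global optimality]\label{cor:grid}
Suppose that \eqref{eq:rank} holds. For any $\alpha_0,\ldots,\alpha_{J+1}\in[0,1]$, let $\Lambda=\max_j\lambda_{\max}(T(\kappa_j,\alpha_j))$. Then, we have
\[
2\widehat Q(\theta)\geq\frac{1}{(1+\epsilon)\Lambda}\qquad\text{for every }\theta\in\R^{d_\theta}.
\]
If each $\alpha_j$ minimizes $\lambda_{\max}(T(\kappa_j,\cdot))$, then at an index attaining $\Lambda$, some leading eigenvector $b$ satisfies $c(b)\leq1/\Lambda$.
\end{corollary}

The lower bound is valid however the values $\alpha_j$ are found, and checking it requires $J+2$ eigenvalue calculations of order $d_\theta+1$.

\begin{remark}[Error-free controls]
Suppose that $d_0$ further error-free variables, such as a constant, are both instruments and regressors. Their moment conditions make the residual vector orthogonal to their span, and their coefficients absorb any component in that span. The other conditions then involve only the projections of $X$ and $\Delta$ on the orthogonal complement. The results above therefore apply after these variables are partialled out, provided that $n>d_g+d_0$ and the resulting matrices satisfy \eqref{eq:rank}. For the specification in \citet[Appendix~F]{Kato}, centering gives $\Gamma_w=I_9$ and $\Gamma_y=\operatorname{diag}(0,I_7)$, and $T(\kappa,\alpha)$ has order eight.
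\end{remark}

\subsection{The Population Value and the Transport Metric}

\begin{corollary}[Population value]\label{cor:population}
Suppose that $\E[\norm{x}^2]<\infty$ and that the matrix conditions in \eqref{eq:rank} hold with $S=\E[xx']$. Then, \eqref{eq:profile} and Theorem~\ref{thm:formula} hold for the population objective $Q$ with this $S$.
\end{corollary}

\begin{proof}
The cost and the constraints depend only on the second-moment matrix of $(x,e)$. Fix $n>d_x+d_e+d_g$. Every such matrix is the sample second-moment matrix of some array $(X,\Delta)$ with $n$ rows. Conversely, given an array with $X'X/n=S$, write $\Delta=XK+\Delta_\perp$ with $X'\Delta_\perp=0$. Let $e$ be the sum of $K'x$ and an independent $\mathcal N(0,\Delta_\perp'\Delta_\perp/n)$ vector. Then, $(x,e)$ has the same second moments as the array. By \eqref{eq:profile}, all arrays $X$ with $X'X/n=S$ have the same $\widehat Q$, which therefore equals $Q$.
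\end{proof}

\citet[Section~5]{Kato} shows that the selected value depends on the metric. Corollary~\ref{cor:population} shows that, in this model, it does so only through $\Gamma_w$ and $\Gamma_y$. In particular, the entries of $P'P$ that link the excluded instruments to the dependent variable are irrelevant. For the Mahalanobis metric $P'P=S$, equation~\eqref{eq:secular} below gives $c(b)\leq1$ and $c(b)(2-c(b))=b'R_0b/b'S_{yy}b$. With this metric, OTGMM is therefore the LIML estimator of \citet{AR}.

\section{Systems of Equations}
\label{sec:systems}

We now return to \eqref{eq:moments} with arbitrary $A_j$, $B_j$, and $P$, and we no longer assume \eqref{eq:rank}.

\subsection{A Polynomial-Time Algorithm}

\begin{theorem}[Global minimization for $m$ equations]\label{thm:systems}
Let $\Theta$ be $\R^{d_\theta}$ or a ball. There is a deterministic algorithm that, given a linear IV model with $m$ equations, a sample, and an integer $\tau\geq1$, either reports correctly that $\widehat Q=\infty$ on $\Theta$ or returns an exactly feasible pair $(\theta,\Delta)$ with cost at most $\inf_\Theta\widehat Q+2^{-\tau}$. It runs in time $L^{O(m^2)}\tau^{O(1)}$, where the implied constants are absolute.
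\end{theorem}

Appendix~\ref{app:systems} gives the proof. However many instruments there are, the moment conditions involve $\Delta$ only through $m$ products with vectors on the right and $m$ products with vectors on the left. The smallest matrix with prescribed products has rank at most $2m$, an observation familiar from backward error analysis \citep{KPJ}. After $\Delta$ is factored, all constraints can be expressed through $O(m^2)$ inner products. We then apply the algorithm of \citet{GP} for polynomials in a small number of quadratic functions, which extends that of \citet{Barvinok}. The resulting exponent is large, so Corollary~\ref{cor:grid} is the practical method when it applies.

\subsection{Optimality of the Exponent}

\begin{theorem}[Optimality of the exponent]\label{thm:exponent}
Consider linear IV models in which $\Theta=\R^{d_\theta}$, the problem is feasible, and some variables are error-free. Finding a $1$-minimizer is NP-hard when $m$ is part of the input. Under ETH, it cannot be done in time $F(m)L^{o(m^2)}$ for any computable function $F$.
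\end{theorem}

The square arises because an adjusted variable can be a dependent variable in one equation and an instrument in all the others. Each pair of equations can then impose a separate quadratic restriction on $\theta$.

\subsection{Sensitivity to Measurement Error}

If the latent data satisfy the sample moment conditions and are only known to be reachable at cost at most $\overline c$, the set of possible parameter values is $\Theta(\overline c)=\{\theta\in\Theta:\widehat Q(\theta)\leq\overline c\}$. One may also ask how much error is needed to change the conclusion from a conventional estimator. For $m=1$, write $W=ZA$ and $(y,D)=ZB$, and let $\Pi$ be the orthogonal projection on the column space of $W$. When $D'\Pi D$ is nonsingular, let $\widetilde\theta$ be the 2SLS estimator and define
\[
\mathrm{se}^2=n^{-1}\norm{y-D\widetilde\theta}^2\,[(D'\Pi D)^{-1}]_{11}.
\]
For a critical value $t_0\geq0$, we say that $\Delta$ \emph{overturns} the finding $\theta_1>0$ if $D'\Pi D$ is singular or $\widetilde\theta_1\leq t_0\,\mathrm{se}$.

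\begin{corollary}[Bounds and overturning]\label{cor:sensitivity}
For rational $\overline c$ and $t_0$, the following quantities can be computed within $2^{-\tau}$, or the relevant set reported to be empty, in time polynomial in the input length and $\tau$:
\begin{enumerate}
\item[(i)] the minimum and maximum of $\theta_1$ over $\Theta(\overline c)$, when $m$ is fixed and $\Theta$ is a ball;
\item[(ii)] the infimum of $\norm{\Delta}_F^2/(2n)$ over adjustments that overturn the finding $\theta_1>0$.
\end{enumerate}
\end{corollary}

Part~(ii) includes ordinary least squares, for which \citet{LLC} study attacks on the data using methods such as sum-of-squares relaxations. It contrasts with the question of \citet{BGM}, who ask how many observations must be dropped to overturn a finding. For the fractional version of that question with $d$ regressors, \citet{MR} rule out time $n^{o(d)}$ under ETH. When observations are moved instead of dropped, the number of regressors does not enter the exponent.

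\section{Nonquadratic Transport Costs}
\label{sec:costs}

By a \emph{convex cost}, we mean an even convex function $\psi:\R\to[0,\infty)$ with $\psi(0)=0$. We call it \emph{nonquadratic} if it is not a constant multiple of $t^2$. Let $\widehat Q_\psi(\theta)$ be the minimum of $n^{-1}\sum_i\psi(\norm{z_i-x_i})$ subject to the sample moment conditions, and define $\epsilon$-minimizers as before.

It suffices to consider the simplest overidentified model, with $m=1$, $A=B=I$, and all variables adjustable. The condition $Z'Zb(\theta)=0$ is equivalent to $z_i'b(\theta)=0$ for every $i$, which is the classical errors-in-variables model with an exact linear relation. Since $\psi$ is nondecreasing on $[0,\infty)$, we have
\begin{equation}
\widehat Q_\psi(\theta)=\frac1n\sum_{i=1}^n\psi\Bigl(\frac{x_i'b(\theta)}{\norm{b(\theta)}}\Bigr).
\label{eq:hyperplane}
\end{equation}
The same objective arises with only excluded instruments, if these are error-free indicators of the observations. For a quadratic cost, \eqref{eq:hyperplane} is the total least squares objective \citep{GVL}.

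\begin{theorem}[Every nonquadratic convex cost is intractable]\label{thm:costs}
Fix a nonquadratic convex cost $\psi$. Consider algorithms that return an $\epsilon$-minimizer of \eqref{eq:hyperplane} for every rational sample in time polynomial in $L$ and $1/\epsilon$.
\begin{enumerate}
\item[(i)] If such an algorithm exists when $\Theta$ is a ball given in the input, then $\mathrm P=\mathrm{NP}$.
\item[(ii)] If $\psi$ is bounded by a polynomial and such an algorithm exists for $\Theta=\R^{d_\theta}$, then $\mathrm{RP}=\mathrm{NP}$.
\end{enumerate}
\end{theorem}

The theorem requires neither smoothness nor homogeneity of $\psi$. Appendix~\ref{app:costs} gives two separate reductions. Part~(i) uses the fact that a nonnegative concave function on $\R$ is constant. A nonquadratic convex cost must therefore have, after local averaging, a positive fourth derivative somewhere. Residuals placed near that point force the coefficients toward $\pm1$. Part~(ii) uses a nonzero Hermite coefficient of $\psi$ of order at least four. Its samples are i.i.d.\ draws from a perturbed Gaussian distribution, so random sampling does not remove the difficulty.

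For $\psi(t)=\abs{t}^p$, minimizing \eqref{eq:hyperplane} is a subspace approximation problem. Hardness for $p>2$, including stronger inapproximability results, is due to \citet{DTV} and \citet{GRSW}. For $1\leq p<2$, \citet{CW} prove hardness when the dimension of the subspace is part of the input. Theorem~\ref{thm:costs} concerns hyperplanes and shows that the difficulty is not specific to powers.

\section{Conclusion}
\label{sec:conclusion}

Although OTGMM has local minima that are not global in linear IV models, its global minimum over $\R^{d_\theta}$ or a ball can be computed to any accuracy in polynomial time for a fixed number of equations. The exponent is governed by the square of the number of equations, and not by the numbers of regressors and instruments. For one equation satisfying \eqref{eq:rank}, the estimator and its population counterpart solve an eigenvalue problem with two scalar parameters. Unless $\mathrm P=\mathrm{NP}$, no other convex cost of the Euclidean distance has the same guarantee. Our lower bounds are worst-case statements, and our algorithms do not cover nonlinear moment conditions. We have not applied Corollary~\ref{cor:grid} to the data of \citet{SS}, so we make no claim about whether their reported estimates are global minimizers.

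\appendix

\section{Proofs of the Results for One Equation}
\label{app:one}

\subsection{Proof of Proposition~\ref{prop:profile}}

Replacing $A$ by $A\Gamma_w^{-1/2}$ changes neither the constraint nor $R_\kappa$ and $\overline R$, so we assume $\Gamma_w=I$. Set
\[
W=XA/\sqrt n,\qquad r=XBb/\sqrt n,\qquad C=PA,\qquad h=PBb.
\]
Then, $C'C=I$. Write $u=\norm{h}^2=b'\Gamma_yb$, $v=\norm{r}^2=b'S_{yy}b$, and $g=W'r=S_{wy}b$. By \eqref{eq:rank}, $g\neq0$ and hence $v>0$. After rescaling $\Delta$ by $\sqrt n$, we have
\[
c(b)=\min\{\norm{\Delta}_F^2:(W+\Delta C)'(r+\Delta h)=0\}.
\]

\emph{Monotonicity.} Let $\rho(\kappa)=b'R_\kappa b=g'(W'W+\kappa I)^{-1}g$. For $\kappa>0$, the Woodbury identity gives
\[
\nu(\kappa):=r'(WW'+\kappa I)^{-1}r=\frac{v-\rho(\kappa)}{\kappa}.
\]
Since $\rho$ is decreasing, $f_1=u/\rho$ is nondecreasing. We also have $1/f_2=\rho/\nu=v/\nu-\kappa$, whose derivative is
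\[
\frac{\norm{r}^2\norm{(WW'+\kappa I)^{-1}r}^2}{\nu(\kappa)^2}-1\geq0
\]
by the Cauchy--Schwarz inequality. As $\kappa\to\infty$, $f_2$ converges to $v/\norm{g}^2=f_2(b,\infty)$. Thus, $f_2$ is nonincreasing on $[0,\infty]$.

\emph{The case $u=0$.} The constraint is $C'\Delta'r=-g$. It implies $\norm{g}^2\leq v\norm{\Delta}_F^2$, with equality at $\Delta=-rg'C'/v$. Hence, $1/c(b)=f_2(b,\infty)$. Since $f_1=0$ for finite $\kappa$, equation~\eqref{eq:profile} follows.

\emph{The case $u>0$.} A matrix $\Delta$ is feasible if and only if there is a unit vector $s\in\R^n$ with
\[
s'\Delta C=-s'W,\qquad(I-ss')\Delta h=-(I-ss')r.
\]
Indeed, these equations say that the adjusted instruments are orthogonal to $s$ and that the adjusted residual is a multiple of $s$. For a feasible $\Delta$, take $s$ proportional to the adjusted residual if it is nonzero. Otherwise, take any unit vector orthogonal to the adjusted instruments, which exists because $n>d_g$.

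We have $\norm{\Delta}_F^2=\norm{\Delta's}^2+\norm{(I-ss')\Delta}_F^2$. For given $s$, the two equations bound these terms below by $\norm{W's}^2$ and $\norm{(I-ss')r}^2/u$. Both bounds are attained at $\Delta=-ss'WC'-(I-ss')rh'/u$. Minimizing over $s$ gives
\begin{equation}
c(b)=\frac vu-\kappa_b,\qquad\kappa_b=-\lambda_{\min}\Bigl(WW'-\frac{rr'}{u}\Bigr),
\label{eq:eigen}
\end{equation}
and $\kappa_b\geq0$ because $WW'$ is singular.

For $\kappa>0$, the matrix $WW'+\kappa I-rr'/u$ is positive definite if and only if $\nu(\kappa)<u$, and singular if and only if $\nu(\kappa)=u$. Thus, $\nu(\kappa)<u$ for $\kappa>\kappa_b$. If $\kappa_b>0$, then $\nu(\kappa_b)=u$, so $v-\rho(\kappa_b)=\kappa_bu$. If $\kappa_b=0$, the last equality follows by letting $\kappa\downarrow0$ in $0\leq v-\rho(\kappa)<\kappa u$. In both cases, we have
\begin{equation}
c(b)=\frac vu-\kappa_b=\frac{\rho(\kappa_b)}{u}.
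\label{eq:secular}
\end{equation}
Hence, $f_1(b,\kappa_b)=1/c(b)$, and $f_2(b,\kappa_b)$ equals $1/c(b)$ if $\kappa_b>0$ and $\infty$ if $\kappa_b=0$. The minimum in \eqref{eq:profile} therefore equals $1/c(b)$ at $\kappa_b$. For $\kappa<\kappa_b$, monotonicity gives $f_1\leq1/c(b)$. For $\kappa>\kappa_b$, take $\widetilde\kappa\in(\kappa_b,\kappa)$. Then, we have
\[
\frac1{f_2(b,\kappa)}\geq\frac{v}{\nu(\widetilde\kappa)}-\widetilde\kappa>\frac vu-\widetilde\kappa.
\]
Letting $\widetilde\kappa\downarrow\kappa_b$ gives $f_2(b,\kappa)\leq1/c(b)$, which proves \eqref{eq:profile}. \qed

\subsection{Proof of Theorem~\ref{thm:formula}}

The function $f_1$ is continuous for $\kappa<\infty$ and equals $\infty$ at $\kappa=\infty$. The function $f_2$ is continuous for $0<\kappa\leq\infty$ and equals $\infty$ at $\kappa=0$. Their minimum is therefore finite and upper semicontinuous on the compact set $\{\norm{b}=1\}\times[0,\infty]$ and attains its maximum $\Lambda^*$. By \eqref{eq:profile}, $c$ attains its minimum $1/\Lambda^*$.

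The function $c$ is upper semicontinuous. Where $b'\Gamma_yb>0$, it is continuous by \eqref{eq:eigen}. Elsewhere, it coincides with the continuous function $1/f_2(b,\infty)$, which bounds $c$ from above everywhere by \eqref{eq:profile}. Vectors with nonzero first coordinate are dense, so $2\inf_\theta\widehat Q(\theta)=\min_bc(b)$.

We next show that, for every $\kappa$,
\begin{equation}
\max_{b\neq0}\min\{f_1(b,\kappa),f_2(b,\kappa)\}=\min_{0\leq\alpha\leq1}\lambda_{\max}(T(\kappa,\alpha)),
\label{eq:yuan}
\end{equation}
and that, for each minimizing $\alpha$, some leading eigenvector attains the left-hand side. For $\kappa\in\{0,\infty\}$, this is the Rayleigh principle. For other $\kappa$, we have
\[
\lambda_{\max}(T(\kappa,\alpha))=\max_{b\neq0}\{\alpha f_1(b,\kappa)+(1-\alpha)f_2(b,\kappa)\}.
\]
This function is convex in $\alpha$ and is at least the left-hand side of \eqref{eq:yuan}. By Danskin's theorem, its subdifferential, as a function on $\R$, is the convex hull of the values of $f_1-f_2$ at leading eigenvectors. These values already form an interval, because they are the range of a Rayleigh quotient on a subspace. At a minimizing $\alpha$, some leading eigenvector therefore satisfies $f_1=f_2$ if $0<\alpha<1$, $f_1\geq f_2$ if $\alpha=0$, and $f_1\leq f_2$ if $\alpha=1$. In each case, $\min\{f_1,f_2\}=\alpha f_1+(1-\alpha)f_2=\lambda_{\max}(T(\kappa,\alpha))$. This proves \eqref{eq:yuan}.

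Maximizing \eqref{eq:yuan} over $\kappa$ gives \eqref{eq:formula}. At an optimal pair, the eigenvector just found satisfies $1/c(b)\geq\Lambda^*$ by \eqref{eq:profile}, so it minimizes $c$. Conversely, let $b$ minimize $c$, and let $\kappa$ attain the maximum in \eqref{eq:profile}. By \eqref{eq:yuan}, this $\kappa$ attains the maximum in \eqref{eq:formula}. For a minimizing $\alpha$, the Rayleigh quotient associated with $T(\kappa,\alpha)$ is at least $\min\{f_1,f_2\}=\Lambda^*=\lambda_{\max}(T(\kappa,\alpha))$ at $b$. Hence, $b$ is a leading eigenvector. \qed

\subsection{Proof of Corollary~\ref{cor:grid}}

Let $(b,\kappa)$ attain $\Lambda^*$. In an eigenbasis of $W'W$, we have $\rho(\kappa)=\sum_ig_i^2/(a_i+\kappa)$ with $a_i\in[a_{\min},a_{\max}]$.

Suppose first that $\kappa_j\leq\kappa<\kappa_{j+1}$ for some $j<J$. Then, $(a_i+\kappa)/(a_i+\kappa_j)\leq1+\epsilon$ for every $i$, so $f_1(b,\kappa_j)\geq\Lambda^*/(1+\epsilon)$. Monotonicity gives $f_2(b,\kappa_j)\geq\Lambda^*$. Suppose next that $\kappa_J\leq\kappa<\infty$. Since $\kappa_J\geq a_{\max}/\epsilon$, we have $\kappa\rho(\kappa)\geq\norm{g}^2/(1+\epsilon)$, and hence
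\[
\Lambda^*\leq f_2(b,\kappa)\leq\frac{v}{\kappa\rho(\kappa)}\leq(1+\epsilon)f_2(b,\infty).
\]
The remaining value $\kappa=\infty$ is a grid point. In every case, $\min\{f_1,f_2\}\geq\Lambda^*/(1+\epsilon)$ at some grid point, so \eqref{eq:yuan} gives $\Lambda\geq\Lambda^*/(1+\epsilon)$. This is the first claim. The second follows from \eqref{eq:profile} and the eigenvector that attains \eqref{eq:yuan}. \qed

\section{Proofs of the Results for Systems}
\label{app:systems}

\subsection{Constraints with Few Matrix--Vector Products}

We use Theorem~1.2 of \citet{GP} in the following form. Let $\mathcal Q:\R^N\to\R^K$ have polynomial components of degree at most two, and let $p$ be a polynomial of degree at most $d$ in $K$ variables. Suppose that all coefficients are integers and that the input has length $\ell$. Then, a finite set of algebraic points meeting every connected component of $\{\zeta:p(\mathcal Q(\zeta))=0\}$ can be computed with $(dN)^{O(K)}$ arithmetic operations on integers of length $(dN)^{O(K)}\ell$. The points are given by univariate representations of degree $(dN)^{O(K)}$. Rational inputs are handled by clearing denominators.

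\begin{lemma}\label{lem:products}
Let $V(\xi),T(\xi)\in\R^{d_e\times k}$ and $U(\xi),Y(\xi)\in\R^{n\times k}$ be affine functions of a vector $\xi$. Let the set $\Xi$ be defined by any number of linear equations and by $q$ equations or weak inequalities of degree at most two. Consider the constraints
\begin{equation}
\Delta V(\xi)=Y(\xi),\qquad\Delta'U(\xi)=T(\xi),\qquad\xi\in\Xi.
\label{eq:products}
\end{equation}
Let $s=n+d_e+\dim\xi+k+q$. Suppose that the input is rational and has length $\ell$.
\begin{enumerate}
\item[(i)] For a number $c$ included in the input, one can decide whether \eqref{eq:products} has a solution with $\norm{\Delta}_F^2\leq c$, and find one if it does, in time $s^{O(k^2+q)}\ell^{O(1)}$.
\item[(ii)] One can decide whether \eqref{eq:products} has a solution, and find one that minimizes $\norm{\Delta}_F^2$ within $2^{-\tau}$ if it does, in time $s^{O(k^2+q)}(\ell+\tau)^{O(1)}$.
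\end{enumerate}
\end{lemma}

\begin{proof}
Let $(\Delta,\xi)$ be a solution, and let $\Pi_U$ and $\Pi_V$ be the orthogonal projections on the column spaces of $U(\xi)$ and $V(\xi)$. The matrix
\[
\Delta-(I-\Pi_U)\Delta(I-\Pi_V)=\Pi_U\Delta+(I-\Pi_U)\Delta\Pi_V
\]
satisfies \eqref{eq:products} with the same $\xi$. Its Frobenius norm is no larger, and its rank is at most $2k$. We may therefore restrict attention to $\Delta=FG'$ with $F\in\R^{n\times2k}$ and $G\in\R^{d_e\times2k}$.

Convert each inequality in $\Xi$ to an equation by adding the square of a slack variable, and introduce one more slack variable $\sigma$. Let $\zeta$ collect $F$, $G$, $\xi$, and the slack variables. Let $\mathcal Q(\zeta)$ collect the entries of the Gram matrices of $(F,U,Y)$ and $(G,V,T)$, the left-hand sides of the $q$ equations, the sum of squares of the linear equations, and $\sigma^2$. These are $O(k^2+q)$ polynomials of degree at most two in $O(s^2)$ variables. We have
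\begin{align*}
\norm{FG'V-Y}_F^2&=\tr\bigl((V'G)(F'F)(G'V)\bigr)-2\tr\bigl((Y'F)(G'V)\bigr)+\tr(Y'Y),\\
\norm{GF'U-T}_F^2&=\tr\bigl((U'F)(G'G)(F'U)\bigr)-2\tr\bigl((T'G)(F'U)\bigr)+\tr(T'T),\\
\bigl(\norm{FG'}_F^2+\sigma^2-c\bigr)^2&=\bigl(\tr((F'F)(G'G))+\sigma^2-c\bigr)^2.
\end{align*}
Add these three expressions, the squares of the $q$ equations, and the sum of squares of the linear equations. The result is $p(\mathcal Q(\zeta))$ for a polynomial $p$ of degree at most four. Each summand is nonnegative, so the sum vanishes exactly when all the constraints hold. The result of \citet{GP} gives (i).

For (ii), omit the third expression to decide feasibility. If a point is returned, its representation has degree $s^{O(k^2+q)}$ and coefficients of length $s^{O(k^2+q)}\ell^{O(1)}$. The usual bounds on roots and resultants then give an integer upper bound on its cost whose length is of the latter order. Bisection on $c$ between zero and this bound, using (i), completes the proof.
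\end{proof}

\subsection{Proof of Theorem~\ref{thm:systems}}

Let $\xi$ consist of $\theta$ and vectors $y_j\in\R^n$ and $t_j\in\R^{d_e}$ for $j=1,\ldots,m$. Set $u_j=XB_jb(\theta)+y_j$, which is affine in $\xi$, and impose
\[
\Delta PB_jb(\theta)=y_j,\qquad\Delta'u_j=t_j,\qquad A_j'(X'u_j+P't_j)=0.
\]
The first equation says that $u_j=ZB_jb(\theta)$. Given the second, the third says that $A_j'Z'u_j=0$. These equations are thus equivalent to the constraints in \eqref{eq:objective}. The third is linear in $\xi$, and $\theta\in\Theta$ adds at most one quadratic inequality. Lemma~\ref{lem:products}(ii) applies with $k=m$ and $q\leq1$, and both $s$ and $\ell$ are polynomial in $L$. \qed

\subsection{Proof of Theorem~\ref{thm:exponent}}

Deciding whether a graph on $N$ vertices has a clique of size $k\leq N$ is NP-complete. Under ETH, it cannot be done in time $F(k)N^{o(k)}$ for any computable $F$ \citep{CHKX}. Let $H$ be the adjacency matrix, let $D=\operatorname{diag}(1,\ldots,N)$, and let $\mathbf 1$ denote a vector of ones. Let $\theta$ consist of scalars $\phi,t_1,\ldots,t_k$ and vectors $u_1,\ldots,u_k\in\R^N$. Consider the $4k+2$ equations
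\begin{equation}
\begin{gathered}
\phi^2=\phi,\qquad\sum_{l<h}u_l'Hu_h=\binom k2\phi,\\
\mathbf 1'u_l=\phi,\quad u_l'u_l=\phi,\quad u_l'Du_l=t_l,\quad u_l'D^2u_l=t_l^2\qquad(l=1,\ldots,k).
\end{gathered}
\label{eq:clique}
\end{equation}
The only solution with $\phi=0$ is $\theta=0$. If $\phi=1$, the last three equations give $\norm{Du_l-t_lu_l}^2=0$. With $\mathbf 1'u_l=1$, this makes $u_l$ a standard basis vector. A solution with $\phi=1$ therefore exists if and only if the graph has a clique of size $k$. All coordinates of every solution lie in $[0,N]$.

Let $m_0=\lceil\sqrt{4k+2}\,\rceil$. Write \eqref{eq:clique} as $b(\theta)'M_{ij}b(\theta)=0$ for $1\leq i,j\leq m_0$, with symmetric rational matrices $M_{ij}$, using zero matrices for the surplus indices. Take $n=m_0(d_\theta+1)$ observations, divided into $m_0$ blocks of equal size. For $j\leq m_0$, let $Y_j\in\R^{n\times(d_\theta+1)}$ have $M_{ij}$ as its $i$th block. Let $J_i$ have the identity as its $i$th block and zeros elsewhere. Choose $Y_0$ so that $Y_0b(\theta)=K(1-\phi)\mathbf 1$, where $K$ is specified below.

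The error-free variables are the columns of $I_n$ and of all the matrices $Y_j$ and $J_i$. There are $m_0+1$ adjustable variables, each with unit weight and observed value zero. Let $v_0,\ldots,v_{m_0}\in\R^n$ be their adjusted values. The model has $m=2m_0+1$ equations:
\begin{itemize}
\item For $j=0,\ldots,m_0$, one equation has residual vector $v_j-Y_jb(\theta)$ and the columns of $I_n$ as instruments. It says that $v_j=Y_jb(\theta)$.
\item For $i=1,\ldots,m_0$, one equation has residual vector $J_ib(\theta)$ and instruments $v_1,\ldots,v_{m_0}$. Given the first group, it says that $b(\theta)'M_{ij}b(\theta)=0$ for $j=1,\ldots,m_0$.
\end{itemize}
These equations have the form \eqref{eq:moments} because the first coordinate of $b(\theta)$ is one. Thus, $\widehat Q(\theta)$ is finite exactly at the solutions of \eqref{eq:clique}, where
\[
\widehat Q(\theta)=\frac1{2n}\sum_{i,j}\norm{M_{ij}b(\theta)}^2+\frac{K^2}{2}(1-\phi)^2.
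\]
Let $K_0$ be an integer, polynomial in $N$, that bounds the first term on $[0,N]^{d_\theta}$, and set $K=2K_0+2$. If a clique exists, the minimum is at most $K_0$, whereas $\widehat Q(0)>K_0+1$. A $1$-minimizer therefore has $\phi=1$ if and only if a clique exists. Since $L=N^{O(1)}$ and $m^2=O(k)$, both claims follow. \qed

\subsection{Proof of Corollary~\ref{cor:sensitivity}}

For (i), add the inequality $\theta_1\leq t$ or $\theta_1\geq t$ to the constraints in the proof of Theorem~\ref{thm:systems}. Apply Lemma~\ref{lem:products}(i) with $c=2n\overline c$, and bisect on $t$.

For (ii), the matrix $D'\Pi D$ is singular if and only if $W'Da=0$ for some $a$ with $\norm{a}^2=1$. This is our first system of constraints. Let $\iota_1$ be the first standard basis vector. The second system is
\begin{gather*}
e=y-D\theta,\qquad W'(e-W\gamma)=0,\qquad D'W\gamma=0,\\
W'(Da-W\pi)=0,\qquad D'W\pi=\iota_1,\\
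n\sigma=\norm{e}^2,\qquad\eta^2=t_0^2\sigma a_1,\qquad\theta_1\leq\eta.
\end{gather*}
The first line is equivalent to $W\gamma=\Pi e$ and $D'\Pi(y-D\theta)=0$, and the second to $W\pi=\Pi Da$ and $D'\Pi Da=\iota_1$. If $D'\Pi D$ is nonsingular, the system is therefore solvable exactly when $\widetilde\theta_1\leq t_0\,\mathrm{se}$. Hence, $\Delta$ overturns the finding if and only if at least one of the two systems is solvable.

Each system uses at most four products $Zv=Xv+\Delta Pv$ and four products $Z'u=X'u+P'\Delta'u$. Record the vectors $\Delta Pv$ and $\Delta'u$ as coordinates of $\xi$. The remaining conditions are then linear equations and at most three scalar conditions of degree at most two. Apply Lemma~\ref{lem:products}(ii) to each system and take the smaller value. \qed

\section{Proof of Theorem~\ref{thm:costs}}
\label{app:costs}

Both parts reduce from positive one-in-three satisfiability, which is NP-complete \citep{Schaefer}. An instance is a set $\mathcal C$ of three-element subsets of $\{1,\ldots,N\}$. For $C\in\mathcal C$, let $\ell_C(\theta)=1+\sum_{j\in C}\theta_j$. A solution is a vector $s\in\{-1,1\}^N$ with $\ell_C(s)=0$ for every $C$. At any sign vector, $\ell_C(s)$ is an even integer, so $\abs{\ell_C(s)}<2$ implies $\ell_C(s)=0$.

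We take $d_\theta=N$ and show that, if a solution exists, the sign vector of every $\epsilon$-minimizer is a solution. A proposed solution can be checked directly, so this decides the instance. Constants that depend only on $\psi$ are built into the reductions. Unused variables may be added to increase $N$.

\subsection{Proof of Part~(i)}

\emph{A point with positive fourth derivative.} For rational $\omega>0$, let
\[
\overline\psi(t)=\E[\psi(t+U_1+U_2+U_3+U_4)],
\]
where the $U_i$ are independent and uniform on $[0,\omega]$. Since $\psi$ is continuous and convex, $\overline\psi$ is convex and four times continuously differentiable. Suppose that $\overline\psi^{(4)}\leq0$ on $\R$ for every $\omega$. Then, $\overline\psi''$ is nonnegative and concave on $\R$, and hence constant. Letting $\omega\downarrow0$ shows that $\psi$ is a pointwise limit of polynomials of degree at most two, and so is such a polynomial. Because it is even and vanishes at zero, it is a multiple of $t^2$, a contradiction. We can therefore fix rational numbers $a$ and $\omega,r,\gamma>0$ such that $\overline\psi^{(4)}\geq\gamma$ on $[a-r,a+r]$.

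Define $G(t)=\overline\psi(a+t)+\overline\psi(a-t)$ and $\varphi(u)=G(\sqrt u)$. The function $G$ is even, so $G'(0)=G'''(0)=0$ and $G'''(t)\geq2\gamma t$ on $[0,r]$. For $0<t\leq r$, we have
\begin{equation}
\varphi''(t^2)=\frac{tG''(t)-G'(t)}{4t^3}=\frac1{4t^3}\int_0^twG'''(w)\,dw\geq\frac\gamma6.
\label{eq:strong}
\end{equation}

\emph{Construction.} Assume that $N+1=\nu^2$ for a positive integer $\nu$, and let $\Theta=\{\theta:\norm{\theta}^2\leq N\}$. Put $\eta=r/\nu$ and $\delta=N-\norm{\theta}^2$. On $\Theta$, we have $\delta\geq0$ and $\abs{\eta\theta_j}\leq r$. Expanding $\varphi$ at $\eta^2$ and using \eqref{eq:strong} gives
\begin{equation}
\sum_{j=1}^NG(\eta\theta_j)\geq NG(\eta)-\eta^2\varphi'(\eta^2)\delta+\frac{\gamma\eta^4}{12}\sum_{j=1}^N(\theta_j^2-1)^2.
\label{eq:gadget}
\end{equation}
Fix positive integers $t_1$, $C_1$, and $C_2$ such that $\psi(t_1)\geq1$, $C_1\geq2r^2\varphi'(r^2)$, and $\psi$ is $C_2$-Lipschitz on $[a-r,a+r+4\omega]$. Set
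\[
K=\lceil192/(\gamma\eta^4)\rceil,\qquad M=\lceil32\omega C_2NK\rceil.
\]
For an affine function $\ell$ of $\theta$, an \emph{observation of type $\ell$} is the vector $x$ with $x'b(\theta)=\nu\ell(\theta)$ for all $\theta$. The sample consists of
\begin{itemize}
\item $K$ observations of type $a\pm\eta\theta_j+\omega(i_1+i_2+i_3+i_4)/M$ for each $j$, each sign, and each $(i_1,\ldots,i_4)\in\{1,\ldots,M\}^4$;
\item $M^4$ observations of type $t_1\ell_C$ for each $C\in\mathcal C$;
\item $C_1KM^4$ observations of the constant type $t_1$.
\end{itemize}
The sample is rational, and its length is polynomial in $N$.

\emph{Cost comparison.} Let $\ell_i$ be the type of observation $i$. Define $F=n\widehat Q_\psi/M^4$ and $F_0(\theta)=M^{-4}\sum_i\psi(\ell_i(\theta))$. By \eqref{eq:hyperplane}, we have
\[
F(\theta)=M^{-4}\sum_i\psi(\sigma\ell_i(\theta)),\qquad
\sigma=(1-\delta/\nu^2)^{-1/2}\geq1+\frac{\delta}{2\nu^2}.
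\]
Convexity and $\psi(0)=0$ give $\psi(\sigma t)\geq\sigma\psi(t)$, and the third group of observations gives $F_0\geq C_1K$. Since $\varphi'$ is increasing on $(0,r^2]$, it follows that
\begin{equation}
F\geq F_0+\frac{C_1K\delta}{2\nu^2}\geq F_0+K\eta^2\varphi'(\eta^2)\delta,
\label{eq:radial}
\end{equation}
and $F=F_0$ when $\delta=0$. Rounding each $U_i$ up to a multiple of $\omega/M$ changes the argument of $\psi$ by at most $4\omega/M$. On $\Theta$, we therefore have
\begin{equation}
\Bigl|F_0(\theta)-K\sum_jG(\eta\theta_j)-\sum_C\psi(t_1\ell_C(\theta))-C_1K\psi(t_1)\Bigr|
\leq\frac{8\omega C_2NK}{M}\leq\frac14.
\label{eq:riemann}
\end{equation}
Let $F^*=KNG(\eta)+C_1K\psi(t_1)$. Equations~\eqref{eq:gadget}--\eqref{eq:riemann} give
\[
F(\theta)\geq F^*-\frac14+16\sum_j(\theta_j^2-1)^2+\sum_C\psi(t_1\ell_C(\theta))\qquad(\theta\in\Theta).
\]
Suppose that the instance has a solution. At that solution, $\delta=0$ and \eqref{eq:riemann} gives $F\leq F^*+1/4$. Take $\epsilon=M^4/(4n)$. Every $\epsilon$-minimizer $\theta$ then satisfies $F(\theta)\leq F^*+1/2$, so the last two terms in the preceding display total at most $3/4$. Hence, $\abs{\theta_j^2-1}<1/4$ for every $j$ and $\abs{\ell_C(\theta)}<1$ for every $C$. The vector $s=\sgn(\theta)$ satisfies $\abs{\theta_j-s_j}<1/4$, so $\abs{\ell_C(s)}<2$ for every $C$, and $s$ is a solution. \qed

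\subsection{Proof of Part~(ii)}

\emph{A nonzero Hermite coefficient.} Let $H_k$ denote the Hermite polynomials defined by $e^{tx-t^2/2}=\sum_kt^kH_k(x)/k!$, and let $c_k=\E[\psi(w)H_k(w)]$ for a standard normal $w$. Polynomial growth makes $\psi(w)$ square integrable. The Hermite polynomials are complete, and $\psi$ is even and nonquadratic, so we can fix an even $k\geq4$ with $c_k\neq0$.

Let $D=N+1$ and $\xi\sim\mathcal N(0,I_D)$. For a multi-index $\iota$ with $\abs{\iota}=k$, let $H_\iota(\xi)=\prod_jH_{\iota_j}(\xi_j)$. For a unit vector $b$, we have
\[
\E\bigl[e^{t'\xi-\norm{t}^2/2}\mid\xi'b\bigr]=e^{(t'b)(\xi'b)-(t'b)^2/2}.
\]
Comparing coefficients of $t^\iota$ gives $\E[H_\iota(\xi)\mid\xi'b]=b^\iota H_k(\xi'b)$, and therefore
\begin{equation}
\E[\psi(\xi'b)H_\iota(\xi)]=c_kb^\iota.
\label{eq:hermite}
\end{equation}

\emph{Construction.} Let $a_C$ be the vector with $a_C'b(\theta)=\ell_C(\theta)$. It has four nonzero entries, each equal to $\pm1$. Define the nonnegative quartic form
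\[
f(b)=\sum_{j=1}^D(Db_j^2-\norm{b}^2)^2+D\norm{b}^2\sum_{C\in\mathcal C}(a_C'b)^2.
\]
Expand $\norm{b}^{k-4}f(b)=\sum_{\abs{\iota}=k}f_\iota b^\iota$, and set $h=\sgn(c_k)\sum_\iota f_\iota H_\iota$. Because $k$ is fixed, the coefficients are integers whose number and size are polynomial in $D$. We have $\E[h(\xi)]=0$, and \eqref{eq:hermite} gives $\E[\psi(\xi'b)h(\xi)]=\abs{c_k}f(b)$ for every unit vector $b$.

Let $\mathcal K=[-D,D]^D$, and let $T$ be a positive integer, polynomial in $D$, with $\abs{h}\leq T$ on $\mathcal K$. Let $\mu$ be the distribution of $\xi$ conditional on acceptance, where $\xi$ is accepted with probability $\mathbf 1\{\xi\in\mathcal K\}(1+h(\xi)/T)/2$. We have $\Pr(\xi\notin\mathcal K)\leq2De^{-D^2/2}$, and the fourth moments of $h(\xi)$ and $\psi(\xi'b)$ are polynomially bounded. H\"older's inequality shows that the acceptance probability tends to $1/2$ as $D\to\infty$ and that, uniformly over unit vectors $b$,
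\begin{equation}
\E_\mu[\psi(x'b)]=c_0+\frac{\abs{c_k}}{T}f(b)+O(e^{-D}).
\label{eq:mean}
\end{equation}

\emph{Sampling.} A nonnegative convex function with polynomial growth has polynomially bounded slopes. Hence, there is a polynomial $\Lambda\geq1$ in $D$ such that $\psi(x'b)$ is bounded by $\Lambda$ and is $\Lambda$-Lipschitz in each argument for $x\in\mathcal K$ and $\norm{b}=1$. Run the rejection sampler with polynomially many bits of precision, and return zero after polynomially many rejections. This produces, in polynomial time, a rational point in $\mathcal K$ whose distribution is within $e^{-2D}$ of $\mu$ in the $1$-Wasserstein distance. Equation~\eqref{eq:mean} remains valid for this distribution. Draw $x_1,\ldots,x_n$ independently from it.

Set $\epsilon=1/(DT)$. The unit sphere has a net of radius $\epsilon/(8\Lambda)$ with at most $(24\Lambda/\epsilon)^D$ points. By Hoeffding's inequality, the probability that the sample mean of $\psi(x'b)$ differs from its expectation by more than $\epsilon/4$ at some point of the net is at most
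\[
2(24\Lambda/\epsilon)^D\exp\bigl(-n\epsilon^2/(8\Lambda^2)\bigr).
\]
This is below $1/2$ for some $n$ polynomial in $D$. Passing from the net to the sphere adds at most $\epsilon/4$, and the remainder in \eqref{eq:mean} is below $\epsilon/2$ for large $D$. With probability at least $1/2$, we therefore have
\begin{equation}
\sup_{\theta\in\R^N}\Bigl|\widehat Q_\psi(\theta)-c_0-\frac{\abs{c_k}}{T}f\Bigl(\frac{b(\theta)}{\norm{b(\theta)}}\Bigr)\Bigr|\leq\epsilon.
\label{eq:uniform}
\end{equation}

\emph{Rounding.} Suppose that the instance has a solution $s^*$, so that $f(b(s^*))=0$. On the event \eqref{eq:uniform}, every $\epsilon$-minimizer $\theta$ satisfies $f(b(\theta)/\norm{b(\theta)})\leq3/(\abs{c_k}D)$, which is below $1/16$ for large $D$. Put $\beta=\sqrt D\,b(\theta)/\norm{b(\theta)}$. Then, $\abs{\beta_j^2-1}<1/4$ for every $j$ and $\abs{a_C'\beta}<1/4$ for every $C$. For $s=\sgn(\theta)$, we have $b(s)=\sgn(\beta)$, and each coordinate of $\beta-b(s)$ is below $1/4$ in absolute value. Thus, $\abs{\ell_C(s)}<1/4+1<2$ for every $C$, and $s$ is a solution.

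The procedure finds a solution with probability at least $1/2$ when one exists and never accepts otherwise. Hence, $\mathrm{RP}=\mathrm{NP}$. \qed

\end{document}
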